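# A complexity gap between two classes of noise-tolerant first-order algorithms on smooth problems with bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gratton, Jerad and Toint analyzed two classes of stochastic gradient methods indexed by an exponent $\mu\in(0,1)$: a componentwise generalization of Adagrad and a "divergent series" class. For both, their bound on the expected average gradient norm after $k$ iterations is best at $\mu=\frac12$, where it is $k^{-1/4}$ up to a logarithm. We determine how far this order can be improved for $C^\infty$ objectives in fixed dimension, assuming bounded iterates, bounded unbiased sampled gradients, and parameters that do not depend on the horizon.

For the second class, the best exponent rises to $\frac13$, and $\mu=\frac23$ achieves it up to an arbitrarily small loss. For the first class it remains $\frac14$: for each $\mu>\frac12$ we construct a $C^\infty$ problem in four variables on which the order is no better than $k^{-2\mu(1-\mu)/(2\mu+1)}$. We also show that, for every $\mu>\frac12$, the known order $k^{-(1-\mu)/2}$ of the first class is attained by horizon-dependent piecewise quartic problems in three variables with i.i.d. additive noise.

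## 1 Introduction

Adagrad [7] scales each component of a noisy gradient by the square root of its accumulated squares. Gratton, Jerad and Toint [9] replace the square root by a power $\mu\in(0,1)$. They compare this class with a second one, whose scalings *maxgi* and *avrgi* are forced to grow like $(k+1)^\mu$. Writing $G_j$ for the true gradient at the $j$-th iterate, their Theorems 3.5 and 4.3 give, for both classes,

$$
\mathcal A_k\stackrel{\rm def}{=}\mathbb E\Big[\frac1{k+1}\sum_{j=0}^k\|G_j\|\Big]=\mathcal O\big(k^{-\min(\mu,1-\mu)/2}\big),\tag{1.1}
$$

with an extra logarithmic factor if $\mu=\frac12$.

This bound recommends $\mu=\frac12$ and does not distinguish the classes, although some experiments in [9] favour the second. It rests on a bounded gradient assumption, which is motivated in [9] by iterates that remain in a compact set. We show that, in this situation and for smooth objectives, the two classes have different complexities.

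### 1.1 Related work

For $\mu=\frac12$, the bound (1.1) goes back to [20, 4]. The corresponding complexity $\epsilon^{-4}$ is optimal for stochastic gradient descent (SGD) [6] and for general algorithms [1] when the dimension and the domain may grow with the accuracy. Given a Lipschitz Hessian and conditions on the noise, tuned SGD with an averaged output has complexity $\tilde{\mathcal O}(\epsilon^{-3.5})$ [8].

Lower bounds specific to Adagrad are known for exact gradients and any $\mu$ [10]. For $\mu=\frac12$, they are known under bounded variance [11], relaxed smoothness [3] and heavy tails [14], and for convex problems [16]. We are not aware of one showing that Adagrad-like methods miss a rate that other scalings achieve on $C^\infty$ problems with bounded iterates.

Our upper bound composes the objective with a function that stretches its nearly critical values. This idea is due to Łojasiewicz and Kurdyka [15, 13]. It yields an $o(1/k)$ rate for the smallest gradient norm of deterministic gradient descent on definable functions with bounded trajectories [12]. For SGD with stepsizes $k^{-\mu}$ on analytic functions, it yields convergence of bounded iterates when $\mu>\frac34$, with rates depending on the Łojasiewicz exponent [18], and convergence when $\mu>\frac23$ [5]. The exponent $\frac23$ also appears in the convex analysis of [2]. We combine the idea with Yomdin's quantitative Sard theorem [21, 22], which was used in [19] to bound the asymptotic bias of stochastic gradient search. Our lower bound is loosely inspired by noise-driven motors [17].

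### 1.2 Our contributions

All results assume bounded unbiased sampled gradients and iterates confined to a compact box. Constants may depend on the dimension, and the examples may depend on the fixed parameters of the method.

1. For every $\mu\neq\frac12$, there is a $C^\infty$ problem in at most four variables on which the Adagrad-like method is polynomially slower than $k^{-1/4}$ for all large $k$. For $\mu=\frac12$ the order $k^{-1/4}$ cannot be improved (Theorems 3.1 and 3.6).
2. For every $\mu>\frac12$, the Adagrad-like method attains (1.1) on horizon-dependent piecewise quartic problems with i.i.d. additive noise (Theorem 3.5).
3. On $C^\infty$ problems, the worst-case exponent of *maxgi* and *avrgi* is $\min(\mu/2,1-\mu)$, up to an arbitrarily small loss that disappears for analytic objectives (Theorems 4.4 and 4.5). The upper bound also holds for the norm version of Adagrad, so the gap is caused by componentwise accumulation.

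Section 2 recalls the algorithms. Sections 3 and 4 treat the first and second classes, and Section 5 concludes. The technical lemmas are proved in the Appendix.

## 2 The first-order framework

We minimize $F:\mathbb R^n\to\mathbb R$, whose gradient is $G$, using noisy evaluations $g_k$ of $G_k=G(x_k)$. The ASGRAD framework of [9] is the following.

> **Algorithm 2.1.** Given $x_0$ and $\gamma_{\rm low}\in(0,1]$, for $k=0,1,\dots$, evaluate $g_k$ and set $x_{k+1}=x_k+s_k$, where
> $$s_{i,k}=-\gamma_k\,g_{i,k}/w_{i,k},\qquad \gamma_k\in[\gamma_{\rm low},1].$$

Fix $\mu\in(0,1)$, $\varsigma>0$ and $\alpha>1$. The Adagrad-like class uses

$$
w_{i,k}=v_{i,k}^\mu,\qquad v_{i,k}=\varsigma+\sum_{j=0}^kg_{i,j}^2.\tag{2.1}
$$

The divergent series class uses

$$
w_{i,k}=\xi_{i,k}(k+1)^\mu.\tag{2.2}
$$

For *maxgi*, $\xi_{i,-1}=\varsigma$, and $\xi_{i,k}$ equals $|g_{i,k}|$ if $|g_{i,k}|\ge\alpha\xi_{i,k-1}$ and $\xi_{i,k-1}$ otherwise. For *avrgi*, $\xi_{i,k}=\max[\varsigma,\frac1{k+1}\sum_{j\le k}|g_{i,j}|]$. For comparison we also consider the norm scaling

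$$
w_{i,k}=v_k^\mu,\qquad v_k=\varsigma+\sum_{j=0}^k\|g_j\|^2.\tag{2.3}
$$

We set $w_{i,-1}=\varsigma$ in (2.2), and read empty sums as zero in (2.1) and (2.3). The expectation conditional on $g_0,\dots,g_{k-1}$ is denoted by $\mathbb E_k$. A quantity of iteration $k$ is *predictable* if it is determined by these gradients.

**Assumption 2.1.** $F\ge F_{\rm low}$, and $G$ is Lipschitz continuous with constant $L$.

**Assumption 2.2.** For all $k$, $\mathbb E_k[g_k]=G_k$, $\|g_k\|_\infty\le\kappa_g$, and $\gamma_k$ is predictable.

**Assumption 2.3.** In every realization, all iterates lie in a compact box $K$.

The first two assumptions are those of [9]. The letters $c$ and $C$ denote positive constants, independent of the iteration index, whose values may change from line to line. All results hold for every admissible sequence $\gamma_k$.

## 3 Lower bounds for the Adagrad-inspired class

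Set $a=\frac18\min(1,\varsigma)$. For each of the scalings (2.1)–(2.3), and whatever its exponent,

$$
h_{i,k}\stackrel{\rm def}{=}a\gamma_k/w_{i,k}\le\tfrac18.\tag{3.1}
$$

We start with the familiar noise floor on a quadratic, in the form needed here.

**Theorem 3.1.** *There is a univariate quadratic problem satisfying Assumptions 2.1–2.3 on which each of (2.1)–(2.3) has $\mathcal A_k\ge ck^{-\mu/2}$ for all large $k$.*

**Proof.** Take $F(x)=\frac a2x^2$ and $x_0=0$. Let $g_j=\pm a\max(1,|x_j|)$, with probabilities giving the mean $ax_j$. By (3.1), $|x_j|\le2$. Since $|g_j|\in[a,2a]$ is predictable, $h_{1,j}$ is predictable and lies between two positive multiples of $(j+1)^{-\mu}$.

Let $N$ be large, $\eta=N^{-\mu}$ and $f(x)=\sqrt{x^2+\eta}$. This function is convex, $|f'|\le1$, and $f''\ge c/\sqrt\eta$ on $[-2\sqrt\eta,2\sqrt\eta]$. Hence, for $N\le j<3N$,

$$
\mathbb E_j[f(x_{j+1})]-f(x_j)\ge c\eta^{3/2}\mathbf 1_{|x_j|\le\sqrt\eta}-C\eta|x_j|\ge c\eta^{3/2}-(C+c)\eta|x_j|.
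$$

Let $S=\sum_{j=N}^{3N-1}\mathbb E|x_j|$, and choose $l\in[2N,3N)$ with $\mathbb E|x_l|\le S/N\le\eta S$. Summing for $N\le j<l$ and using $f(x_l)-f(x_N)\le|x_l|$ gives $cN\eta^{3/2}\le C\eta S$. Take $N=\lfloor k/3\rfloor$. $\square$

Thus the exponent in (1.1) is sharp for $\mu\le\frac12$. In the rest of this section, $\mu>\frac12$.

### 3.1 A family of problems in three variables

For $b\ge8$, $0\le\lambda\le1/(4b)$ and $0<\sigma\le1$, define

$$
\begin{aligned}
Q_\lambda(u,y,z)&=\tfrac12(y-b\lambda u)^2+\tfrac14u^4-4\lambda^2u^2-\lambda^3uz+\tfrac12\lambda^4z^2,\\
P_{\lambda,\sigma}(u,y,z)&=\sigma^2(\chi Q_\lambda)(u/\sigma,y/\sigma,z)+\omega(z),\\
K_\sigma&=[-\sigma,\sigma]\times[-2\sigma,2\sigma]\times[-7,7].
\end{aligned}
$$

Here $\chi$ is a fixed compactly supported $C^\infty$ function equal to one near $K_1$. The function $\omega$ is even and convex, vanishes on $[-5,5]$, and has a 2-Lipschitz derivative with $\omega'(7)\ge2$. We use either $\omega_0(z)=\frac12\max(|z|-5,0)^2$ or a fixed $C^\infty$ choice $\omega_\infty$.

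The problem $\mathcal P(\lambda,\sigma,p)$ has objective $F=aP_{\lambda,\sigma}$, starting point $0$ and sampled gradients

$$
g_j=G_j-a\,(0,\ \sigma\zeta_j,\ \zeta_j').\tag{3.2}
$$

The variables $\zeta_j$ and $\zeta'_j$ are independent of each other and of the past. The variable $\zeta_j'$ is a fair sign, while $\zeta_j$ takes each of the values $\pm1$ with probability $p$ and is zero otherwise.

The idea is as follows. The variable $z$ receives noise at every iteration, so (2.1) makes it slow. The variable $u$ receives none and stays fast. It sits in one of two shallow wells, and $z$ drifts towards a target determined by that well. A rare kick in $y$ moves $u$ to the other well at almost no cost to the accumulator of $u$, and $z$ must then start its journey again.

**Lemma 3.2.** *Under (3.1), an iteration on $\mathcal P(\lambda,\sigma,p)$ that starts in $K_\sigma$ ends in $K_\sigma$.*

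**Lemma 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold and that (2.1) is used with $\mu>\frac12$. Let $Z_{i,k}=\sum_{j\le k}(g_{i,j}-G_{i,j})^2$. With probability at least $1-2^{-8}$,*

$$
v_{i,k}\le\bar v+4Z_{i,k}\quad\text{for all }i\text{ and }k,\tag{3.3}
$$

*where $\bar v\ge\varsigma$ depends only on $\mu,\varsigma,\gamma_{\rm low}$ and on upper bounds for $n$, $L$, $\kappa_g$ and $F(x_0)-F_{\rm low}$.*

**Proofs.** See the Appendix.

The coefficients of $Q_\lambda$ are bounded independently of $b$. Hence $L$, $\kappa_g$ and $F(x_0)-F_{\rm low}$ are bounded by an absolute constant $\kappa_0$ for all the problems $\mathcal P(\lambda,\sigma,p)$. Call a problem *normalized* if it satisfies Assumptions 2.1 and 2.2 with $n\le4$ and with these three quantities at most $\kappa_0+1$. We take $\bar v$ from Lemma 3.3 for normalized problems, and then fix

$$
b=\frac{20\,\bar v^{\mu}}{a\gamma_{\rm low}}\ge160.\tag{3.4}
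$$

The next lemma is the core of the construction.

**Lemma 3.4.** *There are positive constants $\lambda_0\le1/(4b)$, $c_0$, $c_1$ and $N_0$, depending only on $\mu,\varsigma,\gamma_{\rm low}$, with the following property. Let $N\ge N_0$ be an integer, $0<\lambda\le\lambda_0$, $0<\sigma\le1$ and $1/N\le p\le\lambda^2/8$. Apply (2.1) to a normalized problem with $g_{1,j}=G_{1,j}$ for all $j$, and let $T$ be a bounded random index such that $\{T=j\}$ is predictable. Suppose that*

1. *for $T\le j<T+3N$, the first three components of $x_j$ lie in $K_\sigma$, those of $G_j$ are given by $a\nabla P_{\lambda,\sigma}$, and those of $g_j$ have the law (3.2) conditionally on the past;*
2. *$\mathbb E[Z_{2,T+3N-1}]\le c_0\lambda^{-2/\mu}$.*

*Then*

$$
\mathbb E\Big[\sum_{j=T}^{T+3N-1}\|G_j\|\Big]\ge c_1N\min\big(\sigma^2\lambda^4,\ pN^\mu\big).\tag{3.5}
$$

**Proof.** See the Appendix.

### 3.2 Slow convergence for $\mu>\frac12$

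Define

$$
q=\frac{2\mu(1-\mu)}{2\mu+1},\qquad\text{so that}\qquad1-\mu-q=\frac q{2\mu}>0.\tag{3.6}
$$

Since $(4\mu-1)(2\mu-1)>0$, we have $q<\frac14$.

**Theorem 3.5.** *Let $\mu\in(\frac12,1)$, $\varsigma$ and $\gamma_{\rm low}$ be given. For every large $k$, there are problems $\mathcal P(\lambda,\sigma,p)$, depending on $k$, on which (2.1) has*

*(i) $\mathcal A_k\ge ck^{-(1-\mu)/2}$, the objective consisting on $K_\sigma$ of three quartic pieces;*

*(ii) $\mathcal A_k\ge ck^{-q}$, the objective being $C^\infty$, with $\sigma=1$ and each derivative bounded on $K_1$ independently of $k$.*

*In both cases, Assumptions 2.1–2.3 hold with constants independent of $k$.*

**Proof.** Apply Lemmas 3.2 and 3.4 with $T=0$ and $N=\lfloor k/3\rfloor$, noting that $\mathbb E[Z_{2,3N-1}]\le6Np\sigma^2$. For (i), take

$$
\omega=\omega_0,\qquad\lambda=\lambda_0,\qquad\sigma^2=N^{-(1-\mu)/2},\qquad p=\tfrac{c_0}6N^{-(1+\mu)/2}.
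$$

Then $6Np\sigma^2=c_0$, and both terms of the minimum in (3.5) are of order $N^{-(1-\mu)/2}$. For (ii), take

$$
\omega=\omega_\infty,\qquad\lambda=N^{-q/4},\qquad\sigma=1,\qquad p=\tfrac{c_0}6N^{-\mu-q}.
$$

Then $6Np=c_0\lambda^{-2/\mu}$ by (3.6), and both terms are of order $N^{-q}$. In each case $\lambda\le\lambda_0$ and $1/N\le p\le\lambda^2/8$ for large $N$. $\square$

A fourth variable, acting as a clock, removes the dependence on $k$ in (ii).

**Theorem 3.6.** *Let $\mu\in(\frac12,1)$, $\varsigma$ and $\gamma_{\rm low}$ be given. There are a $C^\infty$ function on $\mathbb R^4$, a starting point and a symmetric noise, whose law depends only on the current point, for which (2.1) has*

$$
\mathcal A_k\ge c\,k^{-2\mu(1-\mu)/(2\mu+1)}\quad\text{for all large }k.
$$

*On this problem, Assumptions 2.1–2.3 hold for each of (2.1)–(2.3) with the same $\varsigma$ and any exponent.*

**Proof.** *The problem.* For $m\ge m_0$, set $\theta_m=-1/m$, $d_m=\theta_{m+1}-\theta_m$ and

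$$
N_m=2^m,\qquad\lambda_m=N_m^{-q/4},\qquad p_m=c_2N_m^{-\mu-q},\qquad\tau_m=\frac{d_m}{12N_m}.
$$

The constant $c_2$ is chosen below independently of $m_0$, and $m_0$ is then taken large.

Let $\Theta$ be a nonincreasing $C^\infty$ function equal to 1 on $(-\infty,\frac12]$ and to 0 on $[1,\infty)$. Define

$$
\lambda(t)=\sum_{m\ge m_0}(\lambda_m-\lambda_{m+1})\,\Theta\Big(\frac{t-\theta_m}{d_m}\Big),
$$

and define $p(t)$ and $\tau(t)$ in the same way. The three sequences decay geometrically, whereas $1/d_m=m(m+1)$. The three functions are therefore $C^\infty$, and they and each of their derivatives tend uniformly to zero as $m_0\to\infty$. They are nonincreasing, vanish for $t\ge0$, and equal $\lambda_m$, $p_m$ and $\tau_m$ on $I_m=[\theta_m,\theta_m+\frac12d_m]$.

Let $\omega=\omega_\infty$, and let $\kappa_b$ bound $|\partial_\lambda P_{\lambda,1}|$ for $0\le\lambda\le1/(4b)$. Define

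$$
F(u,y,z,t)=a\Big[P_{\lambda(t),1}(u,y,z)+\kappa_b\lambda(t)+\int_t^0\tau(s)\,ds\Big],\qquad x_0=(0,0,0,\theta_{m_0}).
$$

The first three gradient components are sampled as in (3.2) with $\sigma=1$ and $p=p(t)$, and the fourth is exact. Note that

$$
\tau(t)\le-\partial_tF/a\le\tau(t)+2\kappa_b|\lambda'(t)|.\tag{3.7}
$$

*Confinement.* By Lemma 3.2, $(u_j,y_j,z_j)$ stays in $K_1$. By (3.1) and (3.7), $t_j$ increases, and for $m_0$ large a step from $[\theta_m,\theta_{m+1}]$ has length at most $\frac14d_{m+1}$. Hence $t_j\in[\theta_{m_0},0)$ for all $j$. This argument only uses (3.1), so it applies to every scaling. Moreover, for $m_0$ large, the problem is normalized and $|\partial_tF|\le1$.

*The clock.* Now use (2.1), and let $T_m$ be the first $j$ with $t_j\ge\theta_m$. Then $t_{T_m}\le\theta_m+\frac14d_m$. Steps from $I_m$ have length at most $\tau_m$, so $t_j\in I_m$ for $T_m\le j<T_m+3N_m$.

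The total displacement of $t$ is at most one, which gives

$$
\frac{v_{4,k}-\varsigma}{v_{4,k}^\mu}\le\sum_{j\le k}\frac{|G_{4,j}|}{w_{4,j}}\le\frac1{\gamma_{\rm low}}.
$$

Thus $v_{4,k}$ is bounded in terms of $\mu,\varsigma,\gamma_{\rm low}$, and steps from $[\theta_m,\theta_{m+1})$ have length at least $c\tau_{m+1}$. It follows that

$$
T_{m+1}-T_m\le\kappa_TN_m\qquad\text{and}\qquad T_{m+1}\le2\kappa_TN_m,
$$

where $\kappa_T$ depends only on $\mu,\varsigma,\gamma_{\rm low}$.

*The bound.* By (3.6),

$$
\mathbb E[Z_{2,T_{m+1}-1}]\le\sum_{l=m_0}^m2p_l\kappa_TN_l\le Cc_2N_m^{q/(2\mu)}=Cc_2\lambda_m^{-2/\mu},
$$

with $C$ independent of $m_0$ and $c_2$. Choose $c_2=c_0/C$. For $m_0$ large, Lemma 3.4 applies with $T=T_m$ for every $m\ge m_0$. Given a large $k$, take the largest $m$ with $2\kappa_TN_m\le k$. Then (3.5) gives $(k+1)\mathcal A_k\ge cN_m^{1-q}\ge ck^{1-q}$. $\square$

## 4 Improved bounds for the "divergent series" class

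The usual analysis allows the whole range of $F$ to be traversed at small gradient. For a smooth function on a box, only a small part of that range is available. We quantify this as follows, writing $\rho_+=\max(\rho,0)$.

**Assumption 4.1.** There are $\rho\in(-1,1)$ and $\kappa_c>0$ such that, for each $\delta\in(0,1]$, the set

$$
V(\delta)=\{F(x):x\in K,\ \|G(x)\|\le\delta\}
$$

is covered by at most $\kappa_c\delta^{-2\rho_+}$ intervals of total length at most $\kappa_c\delta^{1-\rho}$.

**Lemma 4.2.** *Assumption 4.1 holds*

*(i) with $\rho=0$ if $K$ is a finite union of boxes on each of which $F$ is a polynomial; $\kappa_c$ then depends only on $n$, the degree, the number of pieces and a bound on the diameter of $K$;*

*(ii) with $\rho=(n-1)/(r-1)$ if $F$ is $C^r$ and $r>n\ge2$ (for $n=1$, use the value for $n=2$);*

*(iii) with some $\rho<0$ if $F$ is real analytic near $K$.*

**Proof.** This follows from the results of Yomdin and Łojasiewicz. See the Appendix.

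We split the iterations into the sets

$$
J_m=\{j:2^m\le j+1<2^{m+1}\}\ \text{ for (2.2)},\qquad J_m=\{j:2^m\varsigma\le v_{j-1}<2^{m+1}\varsigma\}\ \text{ for (2.3)}.
$$

Within $J_m$, all components have comparable scalings. This property, which (2.1) lacks, allows a weighted decrease estimate.

**Lemma 4.3.** *Suppose that Assumptions 2.1 and 2.2 hold and that (2.2) or (2.3) is used. There are constants $\kappa_\nu$ and $C$, depending only on $n,L,\kappa_g,\mu,\varsigma,\gamma_{\rm low}$, with the following property. Let $N=2^m$ and $\nu=\kappa_\nu N^{-\mu}$. Let $\psi:\mathbb R\to(0,\infty)$ be bounded and integrable, with $\log\psi$ Lipschitz continuous with constant $1/\nu$. Then, for every $k$,*

$$
\mathbb E\Big[\sum_{j\in J_m,\ j\le k}\psi(F(x_j))\|G_j\|^2\Big]\le C\Big(N^\mu\int_{\mathbb R}\psi+N^{1-\mu}\sup\psi\Big).\tag{4.1}
$$

**Proof.** See the Appendix.

**Theorem 4.4.** *Suppose that Assumptions 2.1–2.3 and 4.1 hold and that maxgi, avrgi or (2.3) is used. Then*

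$$
\mathcal A_k\le C\Big[\frac1{(k+1)^{\mu/2}}+\frac{\ell_k}{(k+1)^{(1-\mu)/(1+\rho_+)}}\Big],\tag{4.2}
$$

*where $\ell_k=\log(k+2)$ if $\rho=0$ and $\ell_k=1$ otherwise. The constant $C$ depends only on $n,L,\kappa_g,\mu,\varsigma,\gamma_{\rm low},\rho,\kappa_c$ and a bound on the diameter of $K$.*

**Proof.** Let $\epsilon\in(0,1]$. For each $m$, with $\nu$ as in Lemma 4.3, define

$$
\psi_m(f)=\sup_{x\in K}\frac{\exp(-|f-F(x)|/\nu)}{\max(\epsilon,\|G(x)\|)}.
$$

Then $\log\psi_m$ is $1/\nu$-Lipschitz and $\psi_m\le1/\epsilon$. Taking $x=x_j$ in the supremum shows that

$$
\|G_j\|\le\epsilon+\psi_m(F(x_j))\|G_j\|^2.\tag{4.3}
$$

To bound $\int\psi_m$, associate with each $x\in K$ the smallest $\delta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ such that $\|G(x)\|\le\delta$. Then $\max(\epsilon,\|G(x)\|)\ge\delta/2$. If a set $V$ is covered by $R$ intervals of total length $D$, then

$$
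\int_{\mathbb R}\exp(-{\rm dist}(f,V)/\nu)\,df\le D+2R\nu.
$$

Apply this to $V(\delta)$ for each $\delta\le1$, and once to $F(K)$ for all the points with $\delta>1$. The interval $F(K)$ has length at most $C$, because $\|G_0\|_\infty\le\kappa_g$ and $G$ is Lipschitz. We obtain

$$
\int_{\mathbb R}\psi_m\le C+C\sum_{\delta=2^l\epsilon\le1}\big(\delta^{-\rho}+\nu\delta^{-1-2\rho_+}\big)\le C\big(\Lambda+\nu\epsilon^{-1-2\rho_+}\big),
$$

where $\Lambda=\log(2/\epsilon)$ if $\rho=0$ and $\Lambda=\epsilon^{-\rho_+}$ otherwise.

Write $\bar k=k+1$. Only sets $J_m$ with $2^m\le C\bar k$ can meet $\{0,\dots,k\}$. Summing (4.3) over these sets and using (4.1) yields

$$
\bar k\,\mathcal A_k\le\bar k\epsilon+C\Big[\bar k^\mu\Lambda+\epsilon^{-1-2\rho_+}\log(k+2)+\frac{\bar k^{1-\mu}}\epsilon\Big].
$$

Choose $\epsilon=\max\big(\bar k^{-\mu/2},\bar k^{-(1-\mu)/(1+\rho_+)}\big)$. Then $\bar k^{1-\mu}/\epsilon\le\bar k\epsilon$ and $\bar k^\mu\epsilon^{-\rho_+}\le\bar k\epsilon$. Since $\rho_+<1$, we also have

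$$
\epsilon^{-1-2\rho_+}\log(k+2)\le\epsilon^{-\rho_+}\bar k^{\mu(1+\rho_+)/2}\log(k+2)\le C\epsilon^{-\rho_+}\bar k^\mu.
$$

Finally, $\Lambda\le C\log(k+2)$ when $\rho=0$. Dividing by $\bar k$ gives (4.2). $\square$

For $\mu=\frac23$, Lemma 4.2 and Theorem 4.4 give

$$
\mathcal A_k=\begin{cases}\mathcal O(k^{-1/3})&(F\text{ analytic}),\\ \mathcal O(k^{-1/3}\log k)&(F\text{ piecewise polynomial}),\\ \mathcal O(k^{-1/3+\delta})\ \text{ for every }\delta>0&(F\in C^\infty).\end{cases}
$$

If $F$ is only $C^r$ with $r>n\ge2$, the choice $\mu=2/(3+\rho)$ ensures $\mathcal A_k\le\epsilon$ after $\mathcal O(\epsilon^{-3-(n-1)/(r-1)})$ iterations.

**Theorem 4.5.** *For maxgi and avrgi, and for every $\beta>\min(\mu/2,1-\mu)$, there is a univariate problem satisfying Assumptions 2.1–2.3, with $F$ of class $C^\infty$ and polynomial on $K$, such that $k^\beta\mathcal A_k\to\infty$.*

**Proof.** If $\beta>\mu/2$, use Theorem 3.1. Otherwise $\beta>1-\mu$. Take $F(x)=ax^{2m}/(2m)$ on $K=[0,1]$ with $m\ge2$, extended smoothly with compact support. Use exact gradients and $x_0=1$.

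As $|g_j|\le a<\varsigma$, both rules have $\xi_{1,j}=\varsigma$. Therefore

$$
x_{j+1}=x_j(1-h_{1,j}x_j^{2m-2}),\qquad h_{1,j}\le\tfrac18(j+1)^{-\mu}.
$$

Hence $x_j\in(0,1]$ and $x_{j+1}^{2-2m}\le x_j^{2-2m}+Ch_{1,j}$, with $C$ depending on $m$. Summing gives $G_j\ge c(j+1)^{-(1-\mu)(2m-1)/(2m-2)}$. Take $m$ large. $\square$

### 4.1 Comparison of the two classes

The table collects the worst-case exponents of $\mathcal A_k$ over $C^\infty$ problems satisfying Assumptions 2.1–2.3. Logarithms and arbitrarily small losses are ignored.

| | $\mu\le\frac12$ | $\mu>\frac12$ | best exponent |
|---|---|---|---|
| Adagrad-like | $\mu/2$ | between $\frac{1-\mu}2$ and $\frac{2\mu(1-\mu)}{2\mu+1}$ | $\frac14$, only at $\mu=\frac12$ |
| *maxgi*, *avrgi* | $\mu/2$ | $\min(\mu/2,1-\mu)$ | $\frac13$, only at $\mu=\frac23$ |

The gap also appears when both classes run on the same problem with the same parameters. Take $\mu=\frac23$.

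- On the problem of Theorem 3.6, the scaling (2.1) has $\mathcal A_k\ge ck^{-4/21}$, while *maxgi*, *avrgi* and (2.3) have $\mathcal A_k=\mathcal O(k^{-1/3+\delta})$.
- On the problems of Theorem 3.5(i), the constant in (4.2) is uniform by Lemma 4.2(i). The comparison is then between $ck^{-1/6}$ and $Ck^{-1/3}\log k$.

## 5 Conclusions

On $C^\infty$ problems in fixed dimension with bounded iterates and bounded unbiased sampled gradients, the best order in (1.1) improves from $k^{-1/4}$ to essentially $k^{-1/3}$ for the divergent series class, and no further. No choice of $\mu$ gives such an improvement for the componentwise Adagrad-like class. Standard Adagrad is thus the best member of its class in this setting, as the upper bounds of [9] suggested, but the second class is polynomially better.

These are worst-case statements, and we do not claim that they explain the experiments of [9]. The lower bounds use the fact that $\varsigma$ and $\gamma_{\rm low}$ are not tuned to the horizon. We have not determined the exact exponent of (2.1) on $C^\infty$ problems for an individual $\mu>\frac12$, nor whether (4.2) is sharp for finite $r$.

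## References

1. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.
2. F. Bach, E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NIPS*, 2011.
3. M. Crawshaw, M. Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. arXiv:2505.04599.
4. A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.
5. S. Dereich, S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.
6. Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. arXiv:1910.01845.
7. J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12, 2011.
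8. C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. arXiv:1902.00247.
9. S. Gratton, S. Jerad, Ph. L. Toint. Complexity and performance for two classes of noise-tolerant first-order algorithms. arXiv:2203.01757.
10. S. Gratton, S. Jerad, Ph. L. Toint. Complexity of a class of first-order objective-function-free optimization algorithms. arXiv:2203.01647.
11. R. Jiang, D. Maladkar, A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: upper and lower bounds in stochastic non-convex optimization. arXiv:2406.04592.
12. C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534.
13. K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.
14. Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694.
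15. S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les équations aux dérivées partielles*, CNRS, 1963.
16. W. Ou, X. Wang. Revisiting AdaGrad in stochastic convex optimization: last iterates, high probability, and lower bounds. arXiv:2609.32729.
17. P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361, 2002.
18. V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125, 2015.
19. V. B. Tadić, A. Doucet. Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab.* 27, 2017.
20. R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. arXiv:1806.01811.
21. Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.
22. Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Math. 1834, Springer, 2004.

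## Appendix

### Proof of Lemma 3.2

Write $P=P_{\lambda,\sigma}$. The iteration is

$$
u^+=u-h_1\partial_uP,\qquad y^+=y-h_2(\partial_yP-\sigma\zeta),\qquad z^+=z-h_3(\partial_zP-\zeta').
$$

Freeze the values of $h_i$, $\zeta$ and $\zeta'$. On $K_\sigma$, we have $\partial_{uu}P\le4$, $\partial_{yy}P=1$ and, almost everywhere, $\partial_{zz}P\le3$. By (3.1), each new coordinate is a nondecreasing function of the corresponding old one. It therefore suffices to check the faces.

- If $u=\sigma$, then $\partial_uP\ge\sigma(1-8\lambda^2-7\lambda^3-2b\lambda)>0$.
- If $y=2\sigma$, then $\partial_yP=2\sigma-b\lambda u\ge\sigma$.
- If $z=7$, then $\partial_zP\ge2-\lambda^3\ge1$.

In each case the coordinate does not increase. The opposite faces follow because $P$ is even on $K_\sigma$. $\square$

### Proof of Lemma 3.3

Replace $w_{i,j}$ by the predictable $w_{i,j-1}$ in $G_j^Ts_j$. Assumption 2.2 then gives, for any of our scalings,

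$$
\mathbb E_j[G_j^Ts_j]\le-\gamma_{\rm low}\sum_i\frac{G_{i,j}^2}{w_{i,j-1}}+\kappa_g^2\sum_i\mathbb E_j\Big|\frac1{w_{i,j}}-\frac1{w_{i,j-1}}\Big|.\tag{A.1}
$$

For (2.1), the absolute differences sum over $j$ to at most $\varsigma^{-\mu}$, and $\sum_js_{i,j}^2\le\int_\varsigma^\infty v^{-2\mu}dv<\infty$. Summing the inequality $F(x_{j+1})\le F(x_j)+G_j^Ts_j+\frac L2\|s_j\|^2$ thus shows that

$$
D=\sum_{i,j}G_{i,j}^2/w_{i,j-1}
$$

has expectation at most a constant $D_0$ with the stated dependence. By Markov's inequality, $D\le2^8D_0$ with probability at least $1-2^{-8}$.

Now $v_{i,k}\le\varsigma+2Dv_{i,k}^\mu+2Z_{i,k}$. If $2Dv_{i,k}^\mu\ge\frac12v_{i,k}$, then $v_{i,k}\le(4D)^{1/(1-\mu)}$. Otherwise $v_{i,k}\le2\varsigma+4Z_{i,k}$. Take $\bar v=2\varsigma+(2^{10}D_0)^{1/(1-\mu)}$. $\square$

### A technical lemma

The following deterministic result describes the effect of a single kick. Set $\epsilon=\frac12a\sigma^2\lambda^4$, with $\lambda>0$.

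**Lemma A.1.** *Consider $M\ge2/\lambda^2$ consecutive iterations $l=j,\dots,j+M-1$ of (2.1), whose first three components lie in $K_\sigma$ and follow $\mathcal P(\lambda,\sigma,p)$. Suppose that*

$$
\|G_j\|<\epsilon,\qquad\zeta_j=\begin{cases}1&\text{if }z_j\le0,\\-1&\text{if }z_j>0,\end{cases}\qquad\zeta_l=0\ \ (j<l<j+M),\tag{A.2}
$$

*and that, for all these $l$,*

$$
w_{1,l}\le\bar v^\mu,\qquad w_{2,l}\le\frac{a\gamma_{\rm low}}{12b\lambda^2},\qquad|z_l-z_j|\le\tfrac12.\tag{A.3}
$$

*Then $\sum_l\|G_l\|\ge\frac12M\epsilon$.*

**Proof.** By symmetry, assume $z_j\le0$. In the variables $U=u/(\sigma\lambda)$ and $Y=y/(\sigma b\lambda^2)$, the gradient on $K_\sigma$ is

$$
\begin{aligned}
\partial_uF&=a\sigma\lambda^3\,[\,b^2(U-Y)+U^3-8U-z\,],\\
\partial_yF&=a\sigma b\lambda^2(Y-U),\\
\partial_zF&=a\sigma^2\lambda^4(z-U)+a\omega'(z).
\end{aligned}
$$

With $\beta_l=h_{1,l}b^2\lambda^2$, the iteration reads

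$$
\begin{aligned}
U_{l+1}&=U_l+\beta_l\,[\,Y_l-U_l-b^{-2}(U_l^3-8U_l-z_l)\,],\\
Y_{l+1}&=Y_l-h_{2,l}(Y_l-U_l)+h_{2,l}\zeta_l/(b\lambda^2).
\end{aligned}
$$

*The initial state.* From $\|G_j\|<\epsilon$ we obtain

$$
|b^2(U_j-Y_j)+U_j^3-8U_j-z_j|\le\tfrac12,\qquad b^2|Y_j-U_j|\le\tfrac12.
$$

As $|z_j|\le7$, this gives $|U_j^3-8U_j|\le8$. Hence $|U_j|\le\frac72$ and $|Y_j|\le4$. Since $z\omega'(z)\ge0$, the third gradient component gives $|z_j|\le|U_j|+\frac12\le4$. By (A.3), $z_l\in[-\frac92,\frac12]$ and $\omega'(z_l)=0$ throughout.

*The kick.* Let $\Gamma=h_{2,j}/(b\lambda^2)$, which is at least 12 by (A.3). Then $|U_{j+1}|\le4$ and $Y_{j+1}\ge\Gamma-4$. For $l>j$, (3.4), (A.3) and $w_{2,l}\ge w_{2,j}$ imply

$$
\beta_l\ge20b\lambda^2,\qquad\frac{h_{2,l}}{\beta_l}=\frac{w_{1,l}}{w_{2,l}b^2\lambda^2}\le\frac{\Gamma\bar v^\mu}{a\gamma_jb}\le\frac\Gamma{20}.
$$

*The crossing.* Suppose that $l>j$, $-4\le U_l<1$ and $Y_l\ge2$. Then $U_l^3-8U_l-z_l\le14\le\frac12b^2$ and $Y_l-U_l\ge1$. Therefore

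$$
U_{l+1}-U_l\ge\tfrac12\beta_l(Y_l-U_l)\ge10b\lambda^2,\qquad Y_l-Y_{l+1}\le\tfrac\Gamma{10}(U_{l+1}-U_l).
$$

By induction, as long as $U_l$ stays below 1, it increases and

$$
Y_l\ge\Gamma-4-\tfrac\Gamma{10}(U_l-U_{j+1})\ge\tfrac12\Gamma-4\ge2.
$$

Including $l=j$, this stage occupies at most $2+1/(2b\lambda^2)\le\frac12M$ iterations. At the first $l>j$ with $U_l\ge1$, we also have $Y_l\ge1$. This is clear if $l=j+1$, and otherwise $Y_l\ge\frac78\cdot2-\frac18\cdot4$.

*The trap.* If $l>j$ and $U_l,Y_l\ge1$, then $Y_{l+1}\ge1$, since it is a convex combination of $U_l$ and $Y_l$. With $\beta_l$ frozen, $U_{l+1}$ is nondecreasing in $Y_l$ and, by the proof of Lemma 3.2, in $U_l$. Hence $U_{l+1}\ge1+\beta_lb^{-2}(7+z_l)\ge1$.

Thus $U_l\ge1$ for at least $\frac12M$ iterations. At each of them, $|G_{3,l}|=a\sigma^2\lambda^4(U_l-z_l)\ge\epsilon$. $\square$

### Proof of Lemma 3.4

Renumber the iterations so that $T$ becomes $0$, keeping the earlier contributions to $v_{i,k}$ and $Z_{i,k}$. The pairs $(\zeta_j,\zeta_j')$ for $0\le j<3N$ are then i.i.d. and independent of the earlier history. Let $W=(a^2N/4)^\mu$, and let $\mathcal E$ be the event on which the following four properties hold.

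- **(a)** The bounds (3.3) hold.
- **(b)** $Z_{2,3N-1}\le2^8c_0\lambda^{-2/\mu}$.
- **(c)** $w_{3,N-1}\ge W$.
- **(d)** $\big|\sum_{j=N}^lh_{3,j}\zeta_j'\big|\le\frac18$ for $N\le l<3N$.

*The probability of $\mathcal E$.* Each of (a) and (b) fails with probability at most $2^{-8}$. At each iteration, $|g_{3,j}|=|G_{3,j}-a\zeta_j'|\ge a$ with conditional probability at least $\frac12$. By the Azuma–Hoeffding inequality, (c) fails with probability at most $\exp(-N/8)$.

Given (c), the sums in (d) differ by at most $a/W$ from the martingale $\sum_{j=N}^la\gamma_j\zeta'_j/w_{3,j-1}$. Its variance is at most $2Na^2/W^2$, which tends to zero because $\mu>\frac12$. By Doob's inequality, $\mathbb P[\mathcal E^c]\le\frac1{64}$ once $N_0$ is large.

On $\mathcal E$, for $l<3N$, we have $v_{1,l}\le\bar v$ and $v_{2,l}\le\bar v+2^{10}c_0\lambda^{-2/\mu}$. Choose $c_0$ and $\lambda_0$ so that

$$
\bar v\lambda_0^{2/\mu}+2^{10}c_0\le\Big(\frac{a\gamma_{\rm low}}{12b}\Big)^{1/\mu}.
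$$

The first two conditions of (A.3) then hold on $\mathcal E$.

*The contribution of one kick.* Let $M=\lceil1/(4p)\rceil$, so that $2/\lambda^2\le M\le1/(2p)\le N$. For $N\le j<2N$, let $\mathcal B_j$ be the event (A.2). On $\mathcal E\cap\mathcal B_j$,

$$
\sum_{l=j}^{j+M-1}\|G_l\|\ge\min\big(\tfrac12M\epsilon,\ \tfrac14W\big).\tag{A.4}
$$

Indeed, if $|z_l-z_j|\le\frac12$ throughout this window, Lemma A.1 applies. Otherwise, recall that $z_{l+1}-z_l=h_{3,l}\zeta_l'-\gamma_lG_{3,l}/w_{3,l}$. By (d), the noise accounts for a displacement of at most $\frac14$. So (c) gives $\sum_l|G_{3,l}|\ge\frac14W$.

*Counting the kicks.* Let $S=\sum_{j=0}^{3N-1}\|G_j\|$. If $\mathbb E[S]\ge\frac12N\epsilon$, then (3.5) holds. Otherwise, Markov's inequality gives

$$
\sum_{j=N}^{2N-1}\mathbb P[\|G_j\|<\epsilon]\ge\tfrac12N.
$$

Since $G_j$ and $z_j$ are predictable,

$$
\mathbb P[\mathcal B_j]=p(1-2p)^{M-1}\,\mathbb P[\|G_j\|<\epsilon]\ge\frac1{8M}\,\mathbb P[\|G_j\|<\epsilon].
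$$

The number $R$ of events $\mathcal B_j$ that occur thus satisfies $\mathbb E[R]\ge N/(16M)$. Their windows are disjoint, because each begins with a kick and contains no other. Hence $R\le2N/M$, and

$$
\mathbb E[R\mathbf 1_{\mathcal E}]\ge\frac N{16M}-\frac{2N}{64M}=\frac N{32M}.
$$

Together with (A.4) and $1/M\ge2p$, this gives $\mathbb E[S]\ge\frac N{64}\min(\epsilon,pW)$, which implies (3.5). $\square$

### Proof of Lemma 4.2

We use two published results.

**Yomdin [21, 22].** If $\pi$ is a polynomial of degree at most $d$ on $\mathbb R^n$, $B$ is a ball of radius $R$ and $\delta>0$, then $\{\pi(x):x\in B,\ \|\nabla\pi(x)\|\le\delta\}$ is covered by at most $\kappa(n,d)$ intervals of length $R\delta$.

**Łojasiewicz [15].** If $F$ is analytic near a critical point $\bar x$, there are $\vartheta\in(\frac12,1)$ and $C$ such that $|F(x)-F(\bar x)|^\vartheta\le C\|G(x)\|$ near $\bar x$.

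Part (i) follows by applying the first result to each piece.

For (ii), we reproduce Yomdin's argument. Cover $K$ by at most $CR^{-n}$ balls of radius $R=\delta^{1/(r-1)}$ centred in $K$. On each ball, the Taylor polynomial $\pi$ of degree $r-1$ satisfies $|F-\pi|\le CR\delta$ and $\|G-\nabla\pi\|\le C\delta$. The contribution of this ball to $V(\delta)$ is therefore covered by $C$ intervals of length $CR\delta$. In total, there are at most $C\delta^{-n/(r-1)}\le C\delta^{-2\rho}$ intervals, whose lengths sum to at most $C\delta^{1-\rho}$.

For (iii), cover the critical points in $K$ by finitely many open neighbourhoods on which the second result holds with a common $\vartheta$. On the rest of $K$, we have $\|G\|\ge\delta_0>0$. For $\delta<\delta_0$, the set $V(\delta)$ is then covered by a fixed number of intervals of length $C\delta^{1/\vartheta}$. For $\delta\ge\delta_0$, use the interval $F(K)$. Take $\rho=1-1/\vartheta$. $\square$

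### Proof of Lemma 4.3

Let $\eta=N^{-\mu}$. The set $J_m$ consists of consecutive indices, and the event $\{j\in J_m\}$ is predictable. For $j\in J_m$, both $1/w_{i,j}$ and $1/w_{i,j-1}$ lie in $[c\eta,C\eta]$. Define

$$
e_j=\eta^2\|g_j\|^2+\sum_i\Big|\frac1{w_{i,j}}-\frac1{w_{i,j-1}}\Big|.
$$

The definition of $J_m$ gives $\sum_{j\in J_m}\|g_j\|^2\le CN$. The absolute differences sum over $J_m$ to at most $C\eta$. For *maxgi* and (2.3), this is because they telescope. For *avrgi*, each is at most $C\eta/N$, since $|\xi_{i,j}-\xi_{i,j-1}|\le\kappa_g/(j+1)$. As $N\eta\ge1$, we conclude that

$$
\sum_{j\in J_m}e_j\le CN\eta^2.\tag{A.5}
$$

Let $\Delta_j=F(x_{j+1})-F(x_j)$. For $j\in J_m$, we have $\|s_j\|\le C\eta\|g_j\|$ and $|\Delta_j-G_j^Ts_j|\le\frac L2\|s_j\|^2$. Together with (A.1), this gives constants $\kappa_1,\kappa_2>0$ such that

$$
|\Delta_j|\le\kappa_2\eta,\qquad\Delta_j^2\le\kappa_2\eta^2(\|G_j\|^2+e_j),\qquad\mathbb E_j[\Delta_j]\le-\kappa_1\eta\|G_j\|^2+C\,\mathbb E_j[e_j].
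$$

Take $\kappa_\nu=\max(\kappa_2,2\kappa_2/\kappa_1)$, so that $|\Delta_j|\le\nu$, and set $\phi(f)=\int_{-\infty}^f\psi$. For $|s|\le\nu$, the assumption on $\log\psi$ gives $|\psi(f+s)-\psi(f)|\le2\psi(f)|s|/\nu$. Hence

$$
\phi(F(x_{j+1}))-\phi(F(x_j))\le\psi(F(x_j))\big(\Delta_j+\Delta_j^2/\nu\big).
$$

Taking conditional expectations, we obtain for $j\in J_m$ that

$$
\mathbb E_j[\phi(F(x_{j+1}))]-\phi(F(x_j))\le-\tfrac12\kappa_1\eta\,\psi(F(x_j))\|G_j\|^2+C\,(\sup\psi)\,\mathbb E_j[e_j].
$$

Multiply by $\mathbf 1_{j\in J_m}$, take expectations and sum over $j\le k$. The increments of $\phi$ telescope to at least $-\int\psi$. Using (A.5) and dividing by $\frac12\kappa_1\eta$ gives (4.1). $\square$
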